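# Near-Optimal Sensor Placement for Soft Recovery of Planar Heat Sources via Space-Filling Analytic Curves

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how many temperature readings, all taken at one fixed time, are needed to locate within distance $r$ every source in the unit square that carries at least a fraction $c$ of the heat. The sources are positive, their number is unrestricted, and the remaining ones may lie anywhere in the plane. For exact data and small $r$ and $c$, we show that a uniform grid needs order $r^{-4}\log^4(1/c)$ sensors, whereas $O(r^{-2}\log^7(1/c))$ suitably placed sensors suffice for TV-minimization. Every placement needs at least order $r^{-2}\log^2(1/c)$. The lower bounds concern what the data determine, constants depend on the sampling time, and our guarantee tolerates only exponentially small noise.**

***Index Terms*—Soft recovery, Super-resolution, Thermal field, Sensor placement, Gaussian approximation.**

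## I. Introduction

Locating heat sources from one snapshot of the temperature is a deconvolution problem with a Gaussian kernel, in which every sample costs a sensor. We begin with what is known about the number of samples.

Flinth and Hashemi [1], [2] apply TV-minimization over the whole plane to samples on a uniform grid. Using the soft recovery framework [3], they show that order $c^{-2}$ samples locate a source of relative amplitude $c$, whatever the other sources are. Their error radius is of order $\sqrt{\log(1/c)}$ and does not shrink when sensors are added. They leave open whether these bounds can be improved.

Exact recovery is possible under assumptions on all the sources. For $s$ positive sources in a bounded square, a grid of $(2s+1)^2$ samples suffices [4], following one-dimensional results such as [5]. Sources that are separated on the scale of the kernel can be recovered from three nearby samples each [6]. Optimal design under random noise is studied in [7], and sensors that record a whole time trace are counted in [8].

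Soft recovery is closely tied to uniform approximation on the plane by translates of one Gaussian. Constructions based on Hermite expansions use order $r^{-4}$ translates to approximate Lipschitz functions of suitable decay with accuracy $r$ [9, Sec. 3.2]. See [10] for their use in super-resolution. On the line, Erdélyi's Remez inequality [11] shows that a peak of width $r$ requires order $r^{-2}$ translates.

This suggests a question that we have not found in the literature: *what resolution can soft recovery reach when the sensors may be placed freely?* Squaring the one-dimensional cost predicts $r^{-4}$ sensors, and we confirm this for grids. Our main result is that the prediction fails for free placement. Up to powers of $\log(1/c)$, the plane needs only the $r^{-2}$ sensors that are already needed on a line. The same construction approximates Lipschitz functions supported in the unit square with accuracy $r$, uniformly on the plane, by $O(r^{-2}\log^5(1/r))$ fixed translates.

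The results are stated in Section II. We construct the sensors in Section III and complete the proofs in Section IV.

## II. Problem Formulation and Theoretical Guarantees

Let $u$ solve $\partial_tu=\Delta u$ on $\mathbb R^2$ with initial value

$$\mu_0=\sum_{i=1}^s c_i\delta_{p_i},\qquad c_i>0,\quad \sum_{i=1}^s c_i=1. \tag{1}$$

Fix a time $t>0$ and a finite set $\mathcal S\subset\mathbb R^2$. With $G(x,t)=(4\pi t)^{-1}e^{-|x|^2/(4t)}$, the samples of $u$ are $b=M\mu_0$, where

$$M\mu=\Big(\int G(p-x,t)\,d\mu(p)\Big)_{x\in\mathcal S}.$$

As in [1], we consider two programs over real measures on $\mathbb R^2$:

$$\min\|\mu\|_{TV}\ \text{ subject to } M\mu=b, \tag{$\mathcal P_{TV}$}$$

$$\min\|M\mu-b\|_2\ \text{ subject to } \|\mu\|_{TV}\le\rho. \tag{$\mathcal P^{\rho}_{TV}$}$$

Our assumptions are the following.

- The sources to be located lie in $Q=[-1/2,1/2]^2$ and have amplitude at least $c$.
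- Nothing is assumed about $s$, the separation, or the positions of the other sources.

Write $B_r(p)$ for the open disc of radius $r$ about $p$. We call $\mathcal S$ **$(c,r)$-resolving** if, for every $\mu_0$ as in (1) and every $\mu$ with $M\mu=M\mu_0$ and $\|\mu\|_{TV}\le1$, the support of $\mu$ meets $B_r(p_i)$ whenever $p_i\in Q$ and $c_i\ge c$. These measures $\mu$ are exactly the minimizers of $(\mathcal P^1_{TV})$ for exact data, and they include all minimizers of $(\mathcal P_{TV})$.

The grid of [1] is

$$\mathcal S_m=\{n/m:\ n\in\{-m,\dots,m\}^2\}.$$

Throughout, constants denoted by $C$ or implied by $\lesssim$, $\gtrsim$, $\asymp$ depend at most on $t$.

**Theorem 1 (Main Result).** *Let $t>0$, $0<c\le1/10$ and $0<r\le\sqrt{2t}$. Put $\ell=\log(1/c)$.*

*(a) There is a $(c,r)$-resolving set $\mathcal S\subset[-1,1]^2$ with at most $d=Cr^{-2}\ell^7$ points. For this set, let $1\le\rho\le1/c$ and $b=M\mu_0+e$ with $\|e\|_2\le\exp(-Cd\log d)$. Then every minimizer $\mu_*$ of $(\mathcal P^\rho_{TV})$ satisfies*

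$$|\mu_*|(B_r(p_i))\gtrsim c\quad\text{whenever } p_i\in Q,\ c_i\ge c.$$

*(b) Every $(c,r)$-resolving set has $\gtrsim r^{-2}\ell^2$ points.*

*(c) Every $(c,r)$-resolving Cartesian product has $\gtrsim r^{-4}\ell^4$ points. Conversely, $\mathcal S_m$ is $(c,r)$-resolving if $m\ge Cr^{-2}\ell^2$.*

For fixed $c$, the best resolution with $d$ sensors is therefore of order $d^{-1/2}$, and that of the grid is of order $d^{-1/4}$. The upper bound also allows $c$ to shrink with $r$. For example, $O(s\log^7s)$ samples locate $s$ equal sources in $Q$ to within their typical spacing $s^{-1/2}$.

Our second result compares point samples with arbitrary linear measurements. For a space $V$ of bounded Borel functions on $\mathbb R^2$, put

$$E(V)=\sup_f\ \inf_{g\in V}\ \sup_{p\in\mathbb R^2}|f(p)-g(p)|,$$

where $f$ ranges over the 1-Lipschitz functions supported in $Q$.

**Theorem 2.** *Let $t>0$ and $d\ge2$. There is a set $\mathcal S\subset[-1,1]^2$ of at most $d$ points with*

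$$E(\operatorname{ran}M^*)\lesssim d^{-1/2}\log^{5/2}d.$$

*Every $V$ of dimension at most $d$ has $E(V)\gtrsim d^{-1/2}$. If $\mathcal S$ is a Cartesian product with at most $d$ points, then $E(\operatorname{ran}M^*)\gtrsim d^{-1/4}$.*

We close this section with the idea of the proof. From now on we measure lengths in units of $\sqrt{2t}$. With $a=(2t)^{-1/2}$, the sensors are to lie in $[-a,a]^2$, we have $Q=[-a/2,a/2]^2$, and $r\le1$. For $z\in\mathbb C^2$ define

$$\psi_z(p)=e^{z\cdot p-|p|^2/2},\qquad\text{so that}\qquad \|\psi_z\|_\infty=e^{|\operatorname{Re}z|^2/2}. \tag{2}$$

The range of $M^*$ is spanned by the $\psi_x$ with $x\in\mathcal S$. To build a narrow peak, we want the windowed plane waves $\psi_{i\xi}$ with $\xi\in\mathbb R^2$.

We put the sensors at real points of a holomorphic curve in $\mathbb C^2$ and extrapolate along the curve. The number of sensors needed to reach a boundary point behaves like the square of a Hölder-$\frac12$ norm of the curve. This is the regularity of a Peano curve, so one curve can visit a two-dimensional set of frequencies at little extra cost. The main task is to make these visits purely imaginary.

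Several tools are classical. Lemma 1 uses the optimal recovery formula for bounded analytic functions [12], and (4) is a local Dirichlet integral [13]. Lacunary Peano curves go back to Salem and Zygmund [14], and second moment arguments for Gaussian images are standard [15].

## III. Placing the Sensors

We say that $\mathcal S$ *reproduces* $\xi\in\mathbb R^2$ with accuracy $\eta$ if

$$\Big\|\psi_{i\xi}-\sum_{x\in\mathcal S}\lambda_x\psi_x\Big\|_\infty\le\eta$$

for some complex vector $\lambda$.

### A. From curves to sensors

A holomorphic map $\gamma$ from the unit disc to $\mathbb C^2$ is *admissible* if $\gamma(0)=0$, its Taylor coefficients are real, and $\operatorname{Re}\gamma$ is bounded. We write $\gamma[\sigma]$ for its boundary value at $e^{i\sigma}$ and put $h(\sigma)=\operatorname{Re}\gamma[\sigma]$. Then

$$\gamma(\tau)=\frac1{2\pi}\int_0^{2\pi}\frac{e^{i\sigma}+\tau}{e^{i\sigma}-\tau}\,h(\sigma)\,d\sigma. \tag{3}$$

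Let $P$ denote the Poisson integral.

**Lemma 1.** *Let $\gamma$ be admissible, $0<\beta\le1/2$, and $\tau_j=\beta j/N$ for $1\le j\le N$. For every $|\tau|<1$ there are $\lambda_j\in\mathbb C$ with*

$$\Big\|\psi_{\gamma(\tau)}-\sum_j\lambda_j\psi_{\gamma(\tau_j)}\Big\|_\infty\le\eta:=\exp\Big(\tfrac12P[|h|^2](\tau)-\tfrac13N(1-|\tau|)\Big).$$

*If $|\tau|\ge3/4$, we may take $|\lambda_j|\le8\eta(N/\beta)^N$.*

*Proof.* We may assume that $\tau$ is not a node. Let $O$ be a zero-free holomorphic function with $\log|O|=\frac12P[|h|^2]$. Jensen's inequality gives $|\operatorname{Re}\gamma|^2\le P[|h|^2]$. By (2), the function $F(\zeta)=\psi_{\gamma(\zeta)}(p)/O(\zeta)$ is therefore bounded by 1 for every $p$. Put

$$\mathcal B(\zeta)=\prod_j\frac{\zeta-\tau_j}{1-\tau_j\zeta},\qquad k(\zeta)=\frac{1-|\tau|^2}{(\zeta-\tau)(1-\bar\tau\zeta)}.$$

The residue theorem gives

$$F(\tau)+\sum_j\frac{\mathcal B(\tau)k(\tau_j)}{\mathcal B'(\tau_j)}F(\tau_j)=\frac{\mathcal B(\tau)}{2\pi i}\oint_{|\zeta|=1}\frac{F(\zeta)}{\mathcal B(\zeta)}k(\zeta)\,d\zeta.$$

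On the circle, $|\mathcal B|=1$ and $k(\zeta)\,d\zeta/(2\pi i)$ is the Poisson probability measure. So the right side has modulus at most $|\mathcal B(\tau)|$. Each factor of $\mathcal B(\tau)$ has modulus at most

$$\frac{|\tau|+\tau_j}{1+\tau_j|\tau|}\le1-\frac{1-|\tau|}3.$$

Multiplying the identity by $O(\tau)$ proves the first claim, with coefficients independent of $p$. The second follows from $|O(\tau_j)|\ge1$, $|k(\tau_j)|\le8$ and $|\mathcal B'(\tau_j)|\ge(\beta/N)^{N-1}$. ∎

If $\gamma$ extends analytically across $e^{i\alpha}$, we define the seminorm $\|\gamma\|_\alpha$ by

$$\|\gamma\|_\alpha^2=\int_0^{2\pi}\frac{|h(\sigma)-h(\alpha)|^2}{|e^{i\sigma}-e^{i\alpha}|^2}\,d\sigma=\int_{\mathbb R}\frac{|h(\sigma)-h(\alpha)|^2}{(\sigma-\alpha)^2}\,d\sigma. \tag{4}$$

The two integrals agree by periodization. Put $\mathcal A_D=(2\pi/D)\mathbb Z\cap(0,\pi)$. The next lemma lets us adjust a curve on this set.

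**Lemma 2.** *Given $v_\alpha\in\mathbb C^2$ with $|v_\alpha|\le w$ for $\alpha$ in a subset of $\mathcal A_D$, there is an admissible polynomial $q$ of degree less than $2D$ with $q[\alpha]=v_\alpha$ and $|q|\le w$ on the disc. The function $q[\cdot]$ is $2Dw$-Lipschitz, and $\|q\|_\sigma\le4w\sqrt D$ for all $\sigma$.*

*Proof.* On the $D$-th roots of unity, define $v(e^{i\alpha})=v_\alpha$, $v(e^{-i\alpha})=\overline{v_\alpha}$, and $v=0$ otherwise. Take

$$q(\tau)=\tau^D\sum_{\zeta^D=1}v(\zeta)\mathcal F(\tau/\zeta),\qquad \mathcal F(\tau)=\frac1D\sum_{|j|<D}\Big(1-\frac{|j|}D\Big)\tau^j.$$

On the circle, the Fejér kernels $\mathcal F(\tau/\zeta)$ are nonnegative and sum to 1. Each equals 1 at $\zeta$ and vanishes at the other roots. This gives the interpolation and the bound on $q$, and the symmetry of $v$ makes the coefficients real. Bernstein's inequality gives the Lipschitz bound. Finally,

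$$\|q\|_\sigma^2\le\int_{\mathbb R}\min(2w,2Dw|x|)^2x^{-2}\,dx=16Dw^2.\qquad∎$$

**Lemma 3.** *Let $D\ge4$, $A\ge1$ and $0<\eta<1/2$, and let $\gamma$ be admissible. Suppose that for each $\alpha$ in a nonempty subset of $\mathcal A_D$, the curve extends analytically across $e^{i\alpha}$ and*

$$\gamma[\alpha]=i\xi_\alpha\in i\mathbb R^2,\qquad\|\gamma\|_\alpha\le A.$$

*Then there is $N\asymp A^2+D\log(1/\eta)$ such that at most $N$ points of $[-a,a]^2$ reproduce all the $\xi_\alpha$ with accuracy $\eta$ and $\|\lambda\|_1\le\exp(CN\log N)$.*

*Proof.* Put $r_D=1-1/D$. Every $\tau'$ on the radius ending at $e^{i\alpha}$ satisfies

$$|e^{i\sigma}-\tau'|\ge\tfrac12|e^{i\sigma}-e^{i\alpha}|. \tag{5}$$

Since $h(\alpha)=0$, formula (3) and the Cauchy–Schwarz inequality give

$$|\gamma(r_De^{i\alpha})-i\xi_\alpha|\lesssim\frac1D\int_0^{2\pi}\frac{|h(\sigma)|\,d\sigma}{|e^{i\sigma}-e^{i\alpha}|\,|e^{i\sigma}-r_De^{i\alpha}|}\lesssim\frac A{\sqrt D}.$$

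By (5), we also have $P[|h|^2](r_De^{i\alpha})\lesssim A^2/D$.

Apply Lemma 2 with $v_\alpha=i\xi_\alpha-\gamma(r_De^{i\alpha})$, and set $\tilde\gamma(\tau)=\gamma(\tau)+q(\tau/r_D)$. The added polynomial is $O(A/\sqrt D)$ on the disc, because $\deg q<2D$ and $r_D^{-2D}\le16$. Hence

$$\tilde\gamma(r_De^{i\alpha})=i\xi_\alpha,\qquad P[|\tilde h|^2](r_De^{i\alpha})\lesssim A^2/D.$$

Lemma 1 now gives the error $\exp((CA^2-N/3)/D)$, which is at most $\eta$ for an $N$ of the stated order.

The sensors $\tilde\gamma(\tau_j)$ are real and do not depend on $\alpha$. By (4), $\|\tilde h\|_{L^2(0,2\pi)}\lesssim A$. Since $\tilde\gamma(0)=0$, formula (3) gives $|\tilde\gamma(\tau)|\lesssim A|\tau|$ for $|\tau|\le1/2$. A suitable $\beta\asymp1/A$ thus places the sensors in $[-a,a]^2$, and Lemma 1 bounds $\lambda$. ∎

### B. A random space-filling curve

The following lemma is the core of the construction.

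**Lemma 4.** *Let $n\ge2$, $D=2^{n+2}$ and $\theta=1/(16(n+1))$. There is a random admissible curve $\gamma$ with the following property. For each $\xi\in[-1,1]^2$, with probability $\gtrsim1/n$, some $\alpha\in\mathcal A_D$ satisfies*

$$h(\sigma)=0\ \text{ for }|\sigma-\alpha|<\theta2^{-n},\qquad|\gamma[\alpha]-i\xi|\le2^{-n/2},\qquad\|\gamma\|_\alpha\le Cn^{3/2}. \tag{6}$$

By reflection, the first condition makes $\gamma$ analytic across that arc.

*Proof.* **The curve.** Define

$$\Phi(\tau)=\frac1{2\theta}\int_{-\theta}^{\theta}\frac{2\tau e^{-iy}}{1-\tau^2e^{-2iy}}\,dy.$$

It has real coefficients and vanishes at 0. The identity

$$\frac{2z}{1-z^2}=\frac12\Big(\frac{1+z}{1-z}-\frac{1-z}{1+z}\Big)$$

shows that $\operatorname{Re}\Phi=P[H]$, where $H=(-1)^j\pi/(2\theta)$ on $(j\pi-\theta,j\pi+\theta)$ for $j\in\mathbb Z$, and $H=0$ elsewhere.

Write $\langle x\rangle=\operatorname{dist}(x,\pi\mathbb Z)$. If $\langle x\rangle\ge2\theta$, then

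$$\Phi[x]=i\varphi(x),\qquad\varphi(x)=\frac1{2\theta}\int_{-\theta}^\theta\frac{dy}{\sin(x-y)}.$$

For such $x$, the number $\varphi(x)$ has the sign of $\sin x$, and $1\le|\varphi(x)|\le\pi/\langle x\rangle$.

With independent standard Gaussian vectors $X_0,\dots,X_n\in\mathbb R^2$, set

$$\gamma(\tau)=\sum_{k=0}^n2^{-k/2}\,\Phi(\tau^{2^k})\,X_k.$$

**Good parameters.** Let $\alpha$ be uniform among the $2^n$ points $\pi(j+\frac12)2^{-n}$, $0\le j<2^n$, all of which lie in $\mathcal A_D$. Modulo $\pi$, the point $2^k\alpha$ is uniform among the midpoints of $2^{n-k}$ equal subintervals of $(0,\pi)$. Thus $\Pr(\langle2^k\alpha\rangle<x)\le2x$ for all $x>0$, and

$$\mathbb E\big[\langle2^k\alpha\rangle^{-2};\ \langle2^k\alpha\rangle\ge2\theta\big]\le\int_{2\theta}^\infty4x^{-2}\,dx=2/\theta.$$

Call $\alpha$ *good* if

$$\langle2^k\alpha\rangle\ge\max\big(2\theta,\ 2^{-k/4}/64\big)\quad(0\le k\le n),\qquad\sum_{k=0}^n\langle2^k\alpha\rangle^{-2}\le\frac{8(n+1)}\theta.$$

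By a union bound, each of the two lower bounds excludes at most a quarter of the points. By Markov's inequality, the last condition excludes at most another quarter. So at least $2^{n-2}$ points are good.

A good $\alpha$ satisfies the first condition in (6), and $\gamma[\alpha]=iY_\alpha$ with

$$Y_\alpha=\sum_ku_k(\alpha)X_k,\qquad u_k(\alpha)=2^{-k/2}\varphi(2^k\alpha).$$

Moreover $1\le\|u(\alpha)\|_2^2\lesssim\sum_k2^{-k/2}\lesssim1$. Therefore

$$\Pr(|Y_\alpha-\xi|\le2^{-n/2})\asymp2^{-n}. \tag{7}$$

**First moment.** Condition on $Y_\alpha=y$, where $|y|\le2$. For any real vector $v$, splitting $v$ into parts parallel and orthogonal to $u(\alpha)$ gives

$$\mathbb E\Big[\big|\textstyle\sum_kv_kX_k\big|^2\ \Big|\ Y_\alpha=y\Big]\le6\|v\|_2^2.$$

Apply this with $v_k=2^{-k/2}H(2^k\sigma)$ in (4), and substitute $x=2^k\sigma$. We obtain

$$\mathbb E\big[\|\gamma\|_\alpha^2\mid Y_\alpha=y\big]\le6\sum_k\int_{\mathbb R}\frac{H(x)^2\,dx}{(x-2^k\alpha)^2}\lesssim\frac1\theta\sum_k\langle2^k\alpha\rangle^{-2}\lesssim n^3.$$

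For a suitable $C$, the last condition in (6) thus has conditional probability at least $1/2$. Let $Z$ count the good $\alpha$ that satisfy (6). By (7), $\mathbb EZ\gtrsim1$.

**Second moment.** For good $\alpha\ne\alpha'$, let $k\in\{1,\dots,n\}$ be the first index with $\lfloor2^k\alpha/\pi\rfloor\ne\lfloor2^k\alpha'/\pi\rfloor$. These two integers are consecutive, so $u_k(\alpha)$ and $u_k(\alpha')$ have opposite signs. Since $u_0\ge1$ at both points,

$$|u_0(\alpha)u_k(\alpha')-u_0(\alpha')u_k(\alpha)|\ge2^{-k/2}.$$

The Gram determinant of $u(\alpha)$ and $u(\alpha')$ is therefore at least $2^{-k}$. Hence the density of $(Y_\alpha,Y_{\alpha'})$ on $\mathbb R^4$ is at most $2^k$, and both points satisfy (6) with probability $\lesssim2^{k-2n}$.

At most $2^{2n-k}$ ordered pairs have a given $k$, and the diagonal contributes $O(1)$ by (7). Thus $\mathbb EZ^2\lesssim n$, and

$$\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\gtrsim1/n.\qquad∎$$

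### C. Prescribing the frequencies

We now reach prescribed frequencies exactly. We also attach small clusters to them, which will keep factors of $\log(1/r)$ out of Theorem 1.

**Proposition 5.** *Let $K$ be a sufficiently large integer, $T=K^{10}$, and $J\ge0$ an integer. Let $\Xi\subset[-1,1]^2$ have mutual distances at least $1/K$, and put*

$$\Xi_J=\Xi+T^{-1}\Xi+\dots+T^{-J}\Xi.$$

*For $W\ge1$ and $0<\eta<1/2$, there is a set $\mathcal S\subset[-a,a]^2$ of at most*

$$d=C\log^2K\,\big(W^2\log^3K+K^2T^J\log(1/\eta)\big)$$

*points that reproduces every element of $W\Xi_J$ with accuracy $\eta$ and $\|\lambda\|_1\le\exp(Cd\log d)$.*

*Proof.* Choose $n$ with $9K^2\le2^n<18K^2$, and let $D,\theta$ be as in Lemma 4. Comparing areas gives $|\Xi|\le12K^2$. Draw $Cn^2$ independent curves. By a union bound, there is an outcome in which every $\xi\in\Xi$ satisfies (6) for one of them. Assign $\xi$ to such a curve, with parameter $\alpha(\xi)$.

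Fix one curve $\gamma$, and let $\Xi'$ be the set assigned to it. The parameters $\alpha(\xi)$, $\xi\in\Xi'$, are distinct because $2\cdot2^{-n/2}<1/K$. The intervals

$$I_\xi=[\alpha(\xi),\ \alpha(\xi)+\theta2^{-n-1}]$$

are disjoint and lie in $(0,\pi)$. For $\sigma\in I_\xi$, the vanishing of $h$ in (6) gives $\|\gamma\|_\sigma\le2\|\gamma\|_{\alpha(\xi)}$. Differentiating (3) and using Cauchy–Schwarz gives

$$\Big|\frac{d\gamma[\sigma]}{d\sigma}\Big|\le\frac1\pi\int_{\mathbb R}\frac{|h(x)|\,dx}{(x-\sigma)^2}\lesssim\|\gamma\|_\sigma(2^n/\theta)^{1/2}\lesssim n^22^{n/2}.$$

Correct $\gamma$ by Lemma 2 with $w=2^{-n/2}$. For large $K$, this yields a curve $\gamma_0$ with $\gamma_0[\alpha(\xi)]=i\xi$ that is $D$-Lipschitz and satisfies $\|\gamma_0\|_\sigma\lesssim n^{3/2}$ on each $I_\xi$.

Enumerate $\Xi$ by a bijection $\iota:\Xi\to\{0,\dots,|\Xi|-1\}$. For a word $\omega=(\xi_0,\dots,\xi_j)\in\Xi'\times\Xi^j$, put

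$$\xi(\omega)=\sum_{k=0}^jT^{-k}\xi_k,\qquad\alpha(\omega)=\alpha(\xi_0)+\sum_{k=1}^j\frac{2\pi\,\iota(\xi_k)}{DT^k}.$$

For large $K$ we have $T\ge2\pi|\Xi|/\theta$. So $\alpha(\omega)\in I_{\xi_0}$, and for fixed $j$ the $\alpha(\omega)$ are distinct points of $\mathcal A_{DT^j}$.

We construct curves $\gamma_j$ that are $DK^{3j}$-Lipschitz on each $I_\xi$ and satisfy $\gamma_j[\alpha(\omega)]=i\xi(\omega)$ for all $\omega\in\Xi'\times\Xi^j$. Suppose that $\gamma_{j-1}$ is given. Comparing $\omega$ with the word obtained by deleting its last letter, we find

$$|\gamma_{j-1}[\alpha(\omega)]-i\xi(\omega)|\le\frac{2\pi|\Xi|K^{3j-3}+\sqrt2}{T^j}\le\frac{80K^{3j-1}}{T^j}.$$

Remove these errors with a polynomial $q_j$ from Lemma 2 on $\mathcal A_{DT^j}$, and set $\gamma_j=\gamma_{j-1}+q_j$. The Lipschitz constant grows by at most $160DK^{3j-1}$, which preserves the required bound for large $K$. Also,

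$$\|q_j\|_\sigma\lesssim K^{3j-1}T^{-j}\sqrt{DT^j}\lesssim K^{-2j}.$$

These terms are summable, so $\|\gamma_J\|_{\alpha(\omega)}\lesssim n^{3/2}$ uniformly in $J$.

Apply Lemma 3 to $W\gamma_J$, with $A=CWn^{3/2}$ and with $DT^J$ in place of $D$. The union of the resulting sets over the $Cn^2$ curves is the required $\mathcal S$. ∎

## IV. Proofs of the Guarantees

### A. The certificate

We need a narrow peak whose frequencies fit Proposition 5.

**Lemma 6.** *Let $\varepsilon>0$ be sufficiently small, let $L$ be the least even integer with $e^{-L}\le\varepsilon$, and let $Y\ge L$. There are $K,J,\Xi$ as in Proposition 5, with $\log K\lesssim L$ and $K^2T^J\lesssim Y^2$, and a convex combination $F$ of the functions $e^{i\xi\cdot y}$, $\xi\in\Xi_J$, such that*

$$\operatorname{Re}F(y)\ge-2\varepsilon\quad(|y|_\infty\le Y),\qquad|F(y)|\le2\varepsilon\quad(5L\le|y|_\infty\le Y).$$

*Proof.* Suppose first that $Y\le\varepsilon^{-12}$. Take $R=\lceil Y/L\rceil$, $K=RL$, $J=0$ and $\Xi=K^{-1}\mathbb Z^2\cap[-1,1]^2$. Put

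$$F(y)=\mathcal D(y_1/K)^L\,\mathcal D(y_2/K)^L,\qquad\mathcal D(x)=\frac1{2R+1}\sum_{|j|\le R}e^{ijx}.$$

Then $F\ge0$. Since $|\mathcal D(x)|\le\pi/(2R|x|)$ for $|x|\le\pi$, we have $F(y)\le(\pi/10)^L\le\varepsilon$ when $5L\le|y|_\infty\le Y$. The size bounds follow from $K\le2Y$.

Now suppose that $Y>\varepsilon^{-12}$. Take $R=\lceil\varepsilon^{-3}\rceil$ and $K=R^2$. Let $\Xi$ consist of $R$ independent random points, each the average of $L$ independent uniform points of $[-1,1]^2$. Their density is at most $L^2/4$, so two of them are closer than $1/K$ with probability at most $R^2L^2/K^2=o(1)$ as $\varepsilon\to0$.

The function $F_0(y)=R^{-1}\sum_{\xi\in\Xi}e^{i\xi\cdot y}$ has mean

$$\chi(y)=\prod_{k=1}^2\Big(\frac{\sin(y_k/L)}{y_k/L}\Big)^L.$$

This is nonnegative, and at most $\varepsilon$ for $|y|_\infty\ge5L$. Both $F_0$ and $\chi$ are $\sqrt2$-Lipschitz, and the square $|y|_\infty\le5LT$ has an $\varepsilon/10$-net of size $\varepsilon^{-O(1)}$. By Hoeffding's inequality on this net, $|F_0-\chi|\le\varepsilon$ on the square, except with probability $\varepsilon^{-O(1)}e^{-\varepsilon^2R/C}=o(1)$. Fix a $1/K$-separated $\Xi$ with this property.

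Let $J\ge0$ be minimal with $5LT^{J+1}\ge Y$. Then $T^J\le Y$ and $K^2\lesssim\varepsilon^{-12}<Y$, which gives the size bounds. Set

$$F(y)=\prod_{j=0}^JF_0(y/T^j).$$

If $5L\le|y|_\infty\le Y$, then $5L\le|y/T^j|_\infty\le5LT$ for some $j\le J$, so $|F(y)|\le2\varepsilon$. If $|y|_\infty\le5L$, then

$$|F(y)-F_0(y)|\le\sum_{j\ge1}10L\,T^{-j}\le\varepsilon,$$

so $\operatorname{Re}F(y)\ge-2\varepsilon$. ∎

*Proof of Theorem 1(a).* Put $\kappa=e^{-a^2/2}$ and $\varepsilon=\min(\varepsilon_0,\kappa c^2/20)$, where $\varepsilon_0$ is small enough for Lemma 6. Then $L\asymp\ell$. Apply that lemma with

$$W=8L/r,\qquad Y=W\big(a+\sqrt{2L}\big).$$

Proposition 5 with $\eta=\varepsilon$ gives a set $\mathcal S$ of size

$$\lesssim L^2(W^2L^3+Y^2L)\lesssim r^{-2}\ell^7.$$

This set does not depend on the sources. Let $p_i\in Q$ and $c_i\ge c$, and consider

$$g_0(p)=e^{-|p|^2/2}\operatorname{Re}F\big(W(p-p_i)\big).$$

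It is the real part of a combination of the $\psi_{iW\xi}$, $\xi\in\Xi_J$, whose coefficients have total modulus 1. Hence some real $g=M^*\lambda$ satisfies $\|g-g_0\|_\infty\le\varepsilon$ and $\|\lambda\|_2\le\exp(Cd\log d)$.

If $|p-p_i|\ge r$, then $W|p-p_i|_\infty>5L$. If $W|p-p_i|_\infty>Y$, then $|p|>\sqrt{2L}$ and $|g_0(p)|\le\varepsilon$. Together with Lemma 6, this shows that

$$g(p_i)\ge\kappa-\varepsilon,\qquad-3\varepsilon\le g\le2\ \text{ on }\mathbb R^2,\qquad|g|\le3\varepsilon\ \text{ off }B_r(p_i).$$

In particular, $\int g\,d\mu_0\ge c\kappa-3\varepsilon$. Suppose that $\|\mu\|_{TV}\le1/c$ and $|\int g\,d(\mu-\mu_0)|\le\varepsilon$. Then

$$c\kappa-4\varepsilon\le\int g\,d\mu\le2|\mu|(B_r(p_i))+3\varepsilon/c,$$

and so $|\mu|(B_r(p_i))\ge c\kappa/4$. Taking $M\mu=M\mu_0$ shows that $\mathcal S$ is $(c,r)$-resolving.

With noisy data, $\mu_0$ is feasible for $(\mathcal P^\rho_{TV})$, so $\|M(\mu_*-\mu_0)\|_2\le2\|e\|_2$. Since $\log(1/\varepsilon)\lesssim d$, the assumed noise bound gives $2\|\lambda\|_2\|e\|_2\le\varepsilon$ when its constant is large enough. The same conclusion follows. ∎

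*Proof of sufficiency in Theorem 1(c).* Keep $\varepsilon$ and $W$ as above, and put $A=4\max(W,a)$. Use Lemma 1 with $\gamma(\tau)=(A\tau,0)$, $\beta=a/A$ and $N=m$, and restrict to the first coordinate axis. For real $|\xi|\le2W$, take $\tau=i\xi/A$. Then $e^{i\xi y-y^2/2}$ lies within $\exp(A^2/2-m/6)$ of the span of the functions $e^{ajy/m-y^2/2}$, $1\le j\le m$.

Taking tensor products, the grid reproduces all of $[-2W,2W]^2\supset W\Xi_J$ with accuracy $\varepsilon$ once $m\ge C(W^2+L)$. Since $W^2+L\asymp r^{-2}\ell^2$, the preceding proof applies. ∎

### B. Lower bounds

Up to constants, the next lemma is dual to a case of Erdélyi's Remez inequality [11], and we claim no novelty for its order. We give a direct proof because we need finitely supported measures and moderate constants.

**Lemma 7.** *Suppose that the first coordinates of the points of $\mathcal S$ have $N\ge1$ distinct absolute values. For every $r>0$ there is a finitely supported real measure $\nu$, vanishing on $B_r(0)$, with*

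$$M\nu=M\delta_0,\qquad\|\nu\|_{TV}\le e^{r^2/2}\cosh\big(\pi r\sqrt N\big).$$

*Proof.* Call these values $x_1,\dots,x_N$, and put $y_k=(r^2+k^2/N)^{1/2}$ for $0\le k<N$. Expand $\cosh$ in its power series. The Cauchy–Binet formula gives

$$\det[\cosh(x_jy_k)]=\mathcal V(x^2)\,\mathcal V(y^2)\sum_\omega w_\omega\,s_\omega(x^2)\,s_\omega(y^2).$$

Here $\mathcal V$ is the Vandermonde determinant, $\omega$ ranges over partitions with at most $N$ parts, $s_\omega$ is a Schur polynomial, and $w_\omega>0$. Schur polynomials have nonnegative coefficients and $s_\emptyset=1$. The sum is therefore positive and nondecreasing in each $y_k^2$.

Solve $\sum_k\beta_k\cosh(x_jy_k)=1$, $1\le j\le N$, by Cramer's rule. The numerator of $\beta_k$ is the determinant with $y_k$ replaced by 0. With $A=r\sqrt N$, monotonicity gives

$$|\beta_k|\le\prod_{j\ne k}\frac{y_j^2}{|y_j^2-y_k^2|}=\prod_{j\ne k}\frac{A^2+j^2}{|j^2-k^2|},$$

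where $0\le j<N$ in both products. Let

$$\Pi=\prod_{j\ge1}(1+A^2/j^2)=\frac{\sinh\pi A}{\pi A}.$$

Then $|\beta_0|\le\Pi$, and for $k\ge1$,

$$|\beta_k|\le\frac{2\Pi A^2}{A^2+k^2}\cdot\frac{(N-1)!^2}{(N-1-k)!\,(N-1+k)!}\le\frac{2\Pi A^2}{A^2+k^2}\,e^{-k^2/(2N)}.$$

The last step holds because the ratio of factorials equals $\prod_{j=1}^k\big(1-\frac k{N-1+j}\big)$.

Set

$$\nu=\tfrac12\sum_k\beta_ke^{y_k^2/2}\big(\delta_{(y_k,0)}+\delta_{(-y_k,0)}\big).$$

Then $\int\psi_x\,d\nu=1=\psi_x(0)$ for all $x\in\mathcal S$, and

$$\|\nu\|_{TV}\le e^{r^2/2}\,\Pi\sum_{k\in\mathbb Z}\frac{A^2}{A^2+k^2}=e^{r^2/2}\cosh\pi A.\qquad∎$$

*Proof of Theorem 1(b) and necessity in (c).* Let $\mathcal S$ be $(c,r)$-resolving, and take $N,\nu$ from Lemma 7. We claim that $c(1+\|\nu\|_{TV})\ge1$. Suppose otherwise.

The functions $\psi_x$, $x\in\mathcal S$, are analytic and linearly independent. Hence there are $|\mathcal S|$ points outside $B_r(0)$ whose sample vectors form a basis. For each $p'$, there is a measure $\nu_{p'}$ on these points with $M\nu_{p'}=M\delta_{p'}$, and $\|\nu_{p'}\|_{TV}\to0$ as $|p'|\to\infty$.

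For distant $p'$, add to $\delta_0-\nu$ the multiple of $\delta_{p'}-\nu_{p'}$ that makes the total mass zero. The result $\tilde\nu$ is finitely supported, lies in $\ker M$, and equals $\delta_0$ on $B_r(0)$. Its norm is at most $2(1+\|\nu\|_{TV})+o(1)$. Its positive and negative parts thus have a common mass $v<1/c$. The measures

$$\mu_0=c\tilde\nu_++(1-cv)\delta_{p'},\qquad\mu_1=c\tilde\nu_-+(1-cv)\delta_{p'}$$

are both of the form (1) and have the same samples. The first has a source of amplitude $c$ at the origin, and the second has no source in $B_r(0)$. This contradiction proves the claim.

Since $r\le1$ and $c\le1/10$, the claim and Lemma 7 give $\pi r\sqrt N\ge\ell/2$. This proves (b). The same bound holds for the second coordinate, so both factors of a resolving Cartesian product have $\gtrsim r^{-2}\ell^2$ elements. ∎

### C. Proof of Theorem 2

Rescaling changes $E(V)$ by a constant factor, so we keep the present units. For the upper bound we may assume that $d$ is large.

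Let $W$ be a large integer, $R=\lceil a+\sqrt{2\log W}\rceil$ and $K=RW$. Given $f$, periodize $f(p)e^{|p|^2/2}$ with period $2\pi R$ in each variable. The result has supremum and Lipschitz constant $O(1)$. By Jackson's theorem, it lies within $O(1/W)$ of a real trigonometric polynomial $F$ with frequencies in $W\Xi$, where $\Xi=K^{-1}\mathbb Z^2\cap[-1,1]^2$. Outside the central period, $e^{-|p|^2/2}\le1/W$. Hence

$$\sup_{p\in\mathbb R^2}\big|f(p)-F(p)e^{-|p|^2/2}\big|\lesssim1/W.$$

The polynomial $F$ has $O(K^2)$ coefficients, each of size $O(1)$. Proposition 5 with $J=0$ and $\eta=K^{-3}$ therefore gives $E(\operatorname{ran}M^*)\lesssim1/W$ with $O(W^2\log^5W)$ sensors. Choose $W$ to be a small multiple of $d^{1/2}\log^{-5/2}d$, rounded down.

Next let $\dim V\le d$. Choose $d+1$ disjoint discs in $Q$ of a common radius $r\asymp d^{-1/2}$, with centres $p_j$. Some measure $\sum_jv_j\delta_{p_j}$ of norm 1 annihilates $V$. Its integral against

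$$f(p)=\sum_j\operatorname{sign}(v_j)\,(r-|p-p_j|)_+$$

equals $r$. Thus $E(V)\ge r$.

Finally, a Cartesian product with at most $d$ points has a factor with at most $\sqrt d$ elements. Apply Lemma 7 in that coordinate with $r=\min(a/2,1)\,d^{-1/4}$. The measure $\delta_0-\nu$ annihilates $\operatorname{ran}M^*$ and has norm $O(1)$. Its integral against $(r-|p|)_+$ equals $r$, so $E(\operatorname{ran}M^*)\gtrsim d^{-1/4}$. ∎

## V. Conclusion

For soft recovery from one exact snapshot, with other sources allowed anywhere in the plane, the placement of the sensors changes the exponent of the resolution. Sensors on $O(\log^2(1/c))$ analytic arcs reach the optimal order $d^{-1/2}$ for fixed $c$, while Cartesian products are limited to $d^{-1/4}$.

The result counts samples and is not a practical design: the sensors are tightly clustered, and our bound on the certificate coefficients is exponentially large. The lower bounds use the freedom to add many sources, some of them far away. The exact power of $\log(1/c)$, which lies between 2 and 7, remains open.
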